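# Learning Item Prices for Submodular Buyers: The Regret Exponent Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $k$ indivisible goods in each of $T$ periods, and a buyer drawn from an unknown distribution purchases her favorite bundle. For one good the minimax regret is of order $T^{2/3}$. For $k$ goods the known upper bounds have exponents that tend to one. It has been unclear whether this is necessary, because several other markets in which buyers have finitely many choices admit exponents that do not depend on the dimension. We show that it is necessary. Every policy has worst-case regret $\Omega(T^{1-13/\sqrt k})$, even if all valuations are monotone and submodular and each buyer discloses her value for the bundle she buys. Moreover, finding $\varepsilon$-optimal prices takes $\varepsilon^{-\Omega(\sqrt k)}$ price experiments even if each experiment returns the exact distribution of purchases. The proof rests on exact identities between buyer populations that behave identically at every price. These identities let us gather probability mass near any chosen price vector without leaving an observable trace.

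## 1. Introduction

We study the multi-good version of the posted-price problem of Kleinberg and Leighton (2003). In each period a seller with unlimited supply chooses a price for each of $k$ indivisible goods. A buyer with a random valuation over bundles arrives, and the seller sees what she buys. The seller competes with the best fixed price vector.

A grid search over prices gives regret $T^{1-\Theta(1/k)}$. The question is whether the exponent must deteriorate with $k$, or whether one exponent below one works for all $k$, with $k$ entering only through constants and logarithms. Existing results point in opposite directions:

1. **Markets with many responses.** In online contract design the exponent does tend to one (Zhu et al. 2023, Ai et al. 2026). The hard instances of Zhu et al. (2023) give the agent a separate action for every cell of a grid that gets finer as $T$ grows. A buyer of indivisible goods has only $2^k$ responses, however large $T$ is.

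2. **Markets with few responses.** For additive buyers, even with correlated values, the goods can be priced separately and the rate remains $T^{2/3}$. A multivariate distribution function can be learned uniformly from one-bit threshold queries with an exponent that does not depend on the dimension (Castiglioni et al. 2026).

The usual lower bound argument hides a small bump in one of many cells, and it breaks down in the second group. For additive buyers, the probability of buying nothing is a distribution function. Changing it by $\varepsilon$ inside one cell, and nowhere else, requires that cell to carry probability mass $\varepsilon$. At most $1/\varepsilon$ cells can do so, whatever the dimension.

### 1.1. Our contributions

We show that item pricing belongs to the first group.

- We prove a regret lower bound of $\Omega(T^{1-13/\sqrt k})$ for i.i.d. monotone submodular buyers (Theorem 1). The minimax exponent therefore tends to one. The bound extends to every larger valuation class and to adversarial buyers.

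- We show that sampling noise is not the cause. An algorithm that sees the exact distribution of purchases at each price it tries still needs $\varepsilon^{-\Omega(\sqrt k)}$ prices (Theorem 2).

- We develop a way of moving probability mass invisibly. In dimension $d$, a smooth population has mass of order $h^d$ in a cell of side $h$. We replace it by an indistinguishable population that has mass $h^{O(\sqrt d)}$ in a cell of our choice. The gain comes from spreading a $j$-way interaction between goods over the $j!$ orders in which those goods can be acquired.

We do not determine the exact exponent. Its distance from one lies between order $1/k$ and order $1/\sqrt k$. Our constants are not optimized, and our exponent exceeds $2/3$ only for $k\ge182$.

### 1.2. Related works

Table 1 lists the closest regret bounds. We know of no earlier lower bound for pricing indivisible goods whose exponent approaches one.

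**Table 1.** Regret bounds for posted prices and contracts. Dependence on $k$ and $m$ outside the exponent is dropped.

| | model | upper bound | lower bound |
|---|---|---|---|
| Kleinberg and Leighton (2003) | one good | $\tilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| Brüstle et al. (2026) | profit in bilateral trade, two prices | $\tilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| Ai et al. (2026) | contracts, $m$ outcomes, unrestricted actions | $\tilde O(T^{m/(m+1)})$ | $\tilde\Omega(T^{m/(m+1)})$ |
| **This paper** | $k$ indivisible goods, submodular buyers | $O(T^{1-1/(2k+2)})^\dagger$ | $\Omega(T^{1-13/\sqrt k})$ |

$^\dagger$ Follows from a standard rounding argument (Proposition 1).

When whole valuations are observed, $\mathrm{poly}(k)/\varepsilon^2$ samples suffice, up to logarithms, to learn item prices (Morgenstern and Roughgarden 2016). Our lower bounds are thus due to the feedback. Balcan et al. (2018) give bandit algorithms under a dispersion condition, with exponents that tend to one with the dimension. From purchase data, polynomial guarantees are known for profit maximization with structured utilities over divisible goods (Amin et al. 2015, Roth et al. 2016) and for welfare maximization (Roth et al. 2017).

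Several ingredients of our proof are classical. Hiding a bump in one of many cells is the standard argument for continuum-armed bandits (Kleinberg 2004). The polyhedral view of demand is that of Baldwin and Klemperer (2019), and we use the triangulation of order polytopes by chains (Stanley 1986). We flatten revenue with an equal-revenue distribution and a known relation between scaled prices and buyer utility (Balcan, Blum and Mansour 2008, Chawla et al. 2019). Observational equivalence through paths in the Boolean lattice also appears in the theory of random rankings (Fiorini 2004, Turansick 2022). The new steps are the differential identities of Section 3.2 and their use to concentrate mass.

## 2. Problem formulation and assumptions

### 2.1. Valuations and feedback

For a vector $x$ and a set $B$, write $x(B)=\sum_{i\in B}x_i$.

**Definition 1 (Submodular valuations).** The class $\mathcal U_k$ consists of all $u:2^{[k]}\to\mathbb R$ with $u(\emptyset)=0$ whose marginal values $u(B\cup\{i\})-u(B)$, $i\notin B$, lie in $[0,1]$ and do not increase as $B$ grows.

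At prices $x\in[0,\infty)^k$, a buyer obtains the surplus $V_u(x)=\max_B\{u(B)-x(B)\}$. She buys a maximizer $B_u(x)$, with ties broken by a fixed order on bundles. An instance is a distribution $\nu$ on $\mathcal U_k$, and its revenue function is
$$R_\nu(x)=\mathbb E_{u\sim\nu}[x(B_u(x))].$$

We let the seller observe both the bundle $B_u(x)$ and its value $u(B_u(x))$, and call this pair the *feedback*. Disclosing the value only strengthens a lower bound.

### 2.2. Admissible policies and regret

An admissible policy chooses $x_t$, possibly at random, from the feedback of earlier periods. Buyers are independent draws from $\nu$. The minimax regret is
$$
\mathfrak R_k(T)=\inf_{\text{policies}}\ \sup_\nu\ \mathbb E\Big[\sum_{t=1}^T\big(\sup_xR_\nu(x)-R_\nu(x_t)\big)\Big].
$$
Throughout, $k\ge2$ is fixed, and $C,C_1,C',\dots$ denote positive constants that depend only on $k$. We set
$$
d=\lfloor k/2\rfloor,\qquad \beta=9\sqrt d+2 .
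$$

For comparison we record an upper bound. It uses the discounting argument attributed to Nisan (see Balcan, Blum, Hartline and Mansour 2008) and is not new.

**Proposition 1.** $\mathfrak R_k(T)\le CT^{1-1/(2k+2)}$.

All proofs are in the supplementary material.

## 3. Hidden perturbations for chain buyers

This section works in an auxiliary market, where a buyer may be restricted to a nested list of bundles. The construction has two main ideas:

1. A signed population of additive buyers can be replaced exactly by signed populations of restricted buyers, one for each order of the goods. The weights are factorially small.
2. This replacement lets us halve the width of a population in all $d$ dimensions at a cost of $2^{O(\sqrt d)}$ in mass, in place of $2^d$. The halving can be repeated.

### 3.1. Chain buyers and their responses

Let $0\le n\le d$, and index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. An *auxiliary buyer* is a pair $(\mathcal F,a)$, where $\mathcal F\subseteq2^{[n]}$ is nonempty and $a\in\mathbb R^{n+1}$. At prices $z\in\mathbb R^n$ she maximizes
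$$a_0+a(S)-z(S)\quad\text{over } S\in\mathcal F,$$
and *reports* the maximizer $S$ together with the maximum $y$. For each $z$ the maximizer is unique for almost every $a$.

**Definition 2 (Response).** For $w\in L^1(\mathbb R^{n+1})$, the response $D[\mathcal F,w]$ assigns to each $z$ the image of the signed measure $w(a)\,da$ under the report map $a\mapsto(S,y)$.

If $w$ is continuous and compactly supported, the response has a density in $y$. Writing $p=(y,z)$, it is
$$
D[\mathcal F,w]_S(p)=\int_{K_S(\mathcal F)}w\big(y-t(S),\,z+t\big)\,dt,\tag{1}
$$
where $K_S(\mathcal F)=\{t\in\mathbb R^n:t(S)\ge t(S')\ \forall S'\in\mathcal F\}$ for $S\in\mathcal F$, and $K_S(\mathcal F)=\emptyset$ otherwise. We then identify the response with the vector $\sum_SD[\mathcal F,w]_S\,\delta_S$, where $(\delta_S)$ is the standard basis of $\mathbb R^{2^{[n]}}$.

A *chain* is a nonempty family of nested subsets of $[n]$. It is *full* if it has $n+1$ members and *short* otherwise. The full chains are $\mathcal C_\pi=\{S_0,\dots,S_n\}$, where $\pi$ is an order of $[n]$ and $S_j=\{\pi(1),\dots,\pi(j)\}$.

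**Definition 3 (Realizability).** A response is *realizable* if it equals $\sum_{\mathcal C}D[\mathcal C,w_{\mathcal C}]$, where the sum is over chains and every $w_{\mathcal C}\ge0$. We write $P\preceq P'$ if $P'-P$ is realizable.

The relation $\preceq$ is transitive and is preserved by sums and positive multiples. It is also preserved when all densities are translated or dilated together. For a chain $\mathcal C$, $w\le w'$ implies $D[\mathcal C,w]\preceq D[\mathcal C,w']$.

A realizable response of total mass one gives the law of the report under a *population*. By this we mean a probability distribution on pairs $(\mathcal C,a)$ under which $a$ has a density.

### 3.2. Exact identities between populations

**Example 1 (Two goods).** For every $w$,
$$
D[2^{[2]},w]+D[\{\emptyset,\{1,2\}\},w]=D[\mathcal C_{(1,2)},w]+D[\mathcal C_{(2,1)},w].
$$
Thus an additive buyer together with an all-or-nothing buyer cannot be told apart from two chain buyers.

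The first lemma extends this example.

**Lemma 1.** Let $\mathcal F$ be closed under unions and intersections. There are integers $m_{\mathcal C}$ such that, for all $w$,
$$
D[\mathcal F,w]=\sum_{\pi:\ \mathcal C_\pi\subseteq\mathcal F}D[\mathcal C_\pi,w]+\sum_{\mathcal C\text{ short}}m_{\mathcal C}\,D[\mathcal C,w].
$$

We next construct signed populations whose responses are local. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. For an order $\pi$, put
$$
v_j=e_{\pi(j+1)}-e_{\pi(j)},\qquad j=0,\dots,n,
$$
with the conventions $e_{\pi(0)}=e_0$ and $e_{\pi(n+1)}=0$. Let $\nabla^\pi_j$ be the derivative along $v_j$. For distinct $i,i'\notin S$, define the *square*
$$
\square(S;i,i')=\delta_S-\delta_{S\cup\{i\}}-\delta_{S\cup\{i'\}}+\delta_{S\cup\{i,i'\}} .
$$

**Lemma 2.** Let $\varphi\in C_c^\infty(\mathbb R^{n+1})$.

1. For every order $\pi$,
$$D\Big[\mathcal C_\pi,\ (-1)^n\prod_{j=0}^n\nabla_j^\pi\varphi\Big]=\sum_{j=0}^n(\nabla^\pi_j\varphi)\,\delta_{S_j}.$$
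2. Let $\pi'$ be $\pi$ with positions $m$ and $m+1$ exchanged, where $1\le m<n$. Put $w=(-1)^n\prod_{j\ne m}\nabla^\pi_j\varphi$ and $w'=(-1)^n\prod_{j\ne m}\nabla^{\pi'}_j\varphi$. Then
$$
D[\mathcal C_\pi\cap\mathcal C_{\pi'},w]-D[\mathcal C_\pi,w]-D[\mathcal C_{\pi'},w']=\varphi\cdot\square\big(S_{m-1};\pi(m),\pi(m+1)\big).
$$

The right side of the second identity does not depend on how the goods before position $m$ are ordered, nor on how those after position $m+1$ are ordered. One square can therefore be shared among factorially many chains. This gives the main identity.

**Lemma 3.** There are constant-coefficient differential operators $M_{\mathcal C}$, one for each chain on $[n]$, such that for all $H\in C_c^\infty(\mathbb R^{n+1})$,
$$
D\Big[2^{[n]},\ \prod_{i=1}^n\partial_i(\partial_i-\partial_0)H\Big]=\sum_{\mathcal C}D[\mathcal C,M_{\mathcal C}H].
$$
If $\mathcal C$ is full, the monomials of $M_{\mathcal C}$ that do not contain $\partial_0$ have the form $\prod_{i=1}^n\partial_i^{\alpha_i}$ with $\alpha_i\in\{1,2,3\}$ and $\sum_i\alpha_i=2n$. The absolute values of their coefficients sum to at most $\kappa_n$, where
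$$\kappa_0=\kappa_1=1,\qquad \kappa_n=4^{n-2}/(n-2)!\quad(n\ge2).$$

### 3.3. Halving the width of a population

Write $A_n[w]=\sum_\pi D[\mathcal C_\pi,w]$. Let $f(t)=\frac12\operatorname{sech}^2t$. For $L\ge1$ and $r>0$ define
$$
F(a)=\mathbf 1\{\|a\|_\infty\le2L\}\prod_{i=1}^nf(a_i),\qquad F_r(a)=r^{-(n+1)}F(a/r).
$$

**Lemma 4.** There are constants $L$ and $C$ such that, for all $r>0$,
$$
A_n[F_{r/2}]\ \preceq\ 4e^{2\sqrt{8n}}\,A_n[F_r]+C\sum_{\mathcal C\text{ short}}D[\mathcal C,F_r].
$$

A pointwise comparison of the two densities would give the factor $2^{n+1}$. Lemma 4 lowers it to $2^{O(\sqrt n)}$, at the price of a large multiple of short chains. That multiple is harmless, because a short chain behaves like a full chain on fewer goods.

### 3.4. Iterative applications of the halving step

Let $U_r(a)=r^{-(n+1)}\mathbf 1\{\|a\|_\infty\le r\}$. Let $E_n[w]=\sum_{\mathcal C}D[\mathcal C,w]$, where the sum is over all chains on $[n]$.

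**Lemma 5.** For all $0\le n\le d$ and $0<r\le1$, we have $E_n[U_r]\preceq Cr^{-\beta}E_n[U_1]$.

In words, a uniform population is indistinguishable from one that has a component of mass of order $r^\beta$ in a cube of radius $r$. We can now rearrange that component to create a bump.

Take $n=d$. Let $\mu^0$ be the population in which $\mathcal C$ is a uniformly random chain and, independently, $a$ is uniform on $[-4,4]^{d+1}$. Let $P^0$ be its response. Fix a smooth $\zeta\ge0$ with compact support in $(-1,1)^{d+1}$ and $\zeta(0)>0$. Let $S_j$ and $\nabla_j$ refer to the identity order.

**Proposition 2.** There is a constant $\eta>0$ with the following property. For $0<h\le1/24$ and $c\in[2,3]^d$, put
$$\varphi_c(p)=\eta h^\beta\,\zeta\big((p-(1,c))/h\big).$$
Then some population $\mu^c$ has the response
$$
P^c=P^0+\sum_{j=0}^d(\nabla_j\varphi_c)\,\delta_{S_j}.
$$
In particular, $P^c(z)=P^0(z)$ whenever $\|z-c\|_\infty\ge h$. Moreover, $\mathrm{KL}(P^0(z)\,\|\,P^c(z))\le Ch^{2\beta-1}$ for every $z$.

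## 4. Lower bounds for submodular buyers

### 4.1. From chain buyers to submodular valuations

Let $u_0$ be the symmetric valuation on $k$ goods in which the $j$-th good acquired adds $3-j/k$. Encode a set $S\subseteq[d]$ as the bundle
$$
\langle S\rangle=S\cup\{d+i:\ i\in[d]\setminus S\},
$$
which always has $d$ goods. Let $\rho=1/(8k(d+1))$. To a chain buyer $(\mathcal C,a)$ we associate the valuation
$$
u(B)=\begin{cases}u_0(B)+\rho\max\{0,\ a_0+a(S)\},&B=\langle S\rangle\text{ for some }S\in\mathcal C,\\ u_0(B),&\text{otherwise.}\end{cases}
$$
To prices $x$ we associate the auxiliary prices $z_i(x)=(x_i-x_{d+i})/\rho$, $i\in[d]$.

**Lemma 6.** Under $\mu^0$ and under every $\mu^c$, the following hold.

1. Almost surely, $u$ is submodular, $u(\emptyset)=0$, and all marginal values lie in $[1,4]$.
2. Fix $x$, and let $(S,y)$ be the report at $z(x)$. Then
$$V_u(x)=\max\big\{V_{u_0}(x),\ u_0(\langle\emptyset\rangle)-x(\langle\emptyset\rangle)+\rho y\big\}.\tag{2}$$
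Almost surely, the feedback at $x$ is a fixed function of $(x,S,y)$.

The second property is the reason for including $y$ in the report. A real buyer compares her chain with all other bundles, and the outcome of that comparison depends on $y$.

### 4.2. The hard instances

A bump matters only if it sits at nearly optimal prices. We make a whole box of prices optimal by scaling valuations at random.

Let $\theta_1$ have density $1/(3s^2)$ on $[1/3,\infty)$, let $\theta_2$ be independent and uniform on $[4,5]$, and put $\theta=\min\{\theta_1,\theta_2\}$.

- Under $\nu^0$, the valuation is $\theta u/20$, where $u$ comes from $\mu^0$ independently of $\theta$.
- Under $\nu^c$, the valuation is again $\theta u/20$. Here $u$ comes from $\mu^c$ if $\theta\in[1,1+h]$, and from $\mu^0$ otherwise.

All these distributions are supported on $\mathcal U_k$.

**Lemma 7.** For $0<h\le1/24$, there are $N\ge(6h)^{-d}$ centers $c\in[2,3]^d$ and pairwise disjoint sets of prices $\mathcal X_c$ such that:

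1. For $x\notin\mathcal X_c$, the feedback has the same law under $\nu^0$ and $\nu^c$.
2. For $x\in\mathcal X_c$, the KL divergence from its law under $\nu^0$ to its law under $\nu^c$ is at most $C_1h^{2\beta}$.
3. For $x\notin\mathcal X_c$, we have $\sup_{x'}R_{\nu^c}(x')-R_{\nu^c}(x)\ge C_2h^{\beta+1}$.

### 4.3. Regret analysis

We can now state the main result.

**Theorem 1.** For every $k\ge2$ there is $c_k>0$ such that, for all $T\ge1$,
$$
\mathfrak R_k(T)\ \ge\ c_k\,T^{\,1-\frac{\beta+1}{d+2\beta}}\ \ge\ c_k\,T^{\,1-13/\sqrt k}.
$$

Consequently, no $\alpha<1$ satisfies $\mathfrak R_k(T)\le T^{\alpha+o(1)}$ for all fixed $k$.

The same instances remain hard without noise. An *exact query* at $x$ returns the law of the feedback at $x$.

**Theorem 2.** For every $k\ge2$ there are $c_k',\varepsilon_k>0$ such that the following holds for $0<\varepsilon\le\varepsilon_k$. Suppose a randomized algorithm makes at most $q$ exact queries and, on every instance, returns $\varepsilon$-optimal prices with probability at least $2/3$. Then
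$$
q\ \ge\ c_k'\,\varepsilon^{-d/(\beta+1)}\ \ge\ c_k'\,\varepsilon^{-\sqrt k/21}.
$$

**Remark 1.** The proofs allow any smaller positive constant in place of $\rho$, with constants that then depend on it. The hard valuations can therefore be taken arbitrarily close to multiples of the single valuation $u_0$.

## 5. Conclusion and future directions

We have shown that the regret exponent for learning item prices tends to one with the number of goods, already for submodular buyers. Two questions remain.

**The exact exponent.** The order $\sqrt k$ comes from the sum $\sum_j\binom nj8^j/j!$ in the proof of Lemma 4, where every subset of goods places a load on every chain. Assigning each subset to fewer chains might bring the lower bound closer to Proposition 1.

**Gross substitutes.** Our valuations are close to a gross substitutes valuation but need not satisfy that condition. We do not know whether the exponent stays bounded away from one for that class.

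---

# Supplementary material: proofs

## A. Proof of Proposition 1

No optimal bundle contains a good priced above $1$, so it suffices to compete with $x\in[0,2]^k$. Fix $\varepsilon\in(0,1]$, and obtain $x'$ by rounding each coordinate of $(1-\varepsilon)x$ down to a multiple of $\varepsilon^2$. Let $B=B_u(x)$ and $B'=B_u(x')$. Adding the two optimality conditions gives the middle inequality in
$$
\varepsilon x(B')+k\varepsilon^2\ge(x-x')(B')\ge(x-x')(B)\ge\varepsilon x(B).
$$
Hence $x'(B')\ge x(B')-3k\varepsilon\ge x(B)-4k\varepsilon$.

The grid has $K\le C\varepsilon^{-2k}$ points. A bandit with $K$ arms and bounded rewards admits regret $O(\sqrt{KT})$ (Audibert and Bubeck 2009). The total regret is at most $C(\varepsilon T+\varepsilon^{-k}\sqrt T)$, and we take $\varepsilon=T^{-1/(2k+2)}$. $\square$

## B. Proofs of results in Section 3

### B.1. Proof of Lemma 1

Identify sets with their indicator vectors. Write a point of $\operatorname{conv}\mathcal F$ as a convex combination $\sum_{S\in\mathcal F}\lambda_S\mathbf 1_S$ that maximizes $\sum_S\lambda_S|S|^2$. The support is a chain: otherwise, moving weight from two incomparable sets to their union and intersection would increase the objective. So $\operatorname{conv}\mathcal F$ is the union of the sets $\operatorname{conv}\mathcal C$ over the maximal chains $\mathcal C$ of $\mathcal F$.

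A point $\xi\in[0,1]^n$ has only one representation as a convex combination of nested sets. Indeed, the weight of $S$ must be the measure of $\{s\in(0,1]:\{i:\xi_i\ge s\}=S\}$. It follows that $\operatorname{conv}\mathcal C\cap\operatorname{conv}\mathcal C'=\operatorname{conv}(\mathcal C\cap\mathcal C')$. Inclusion–exclusion now gives
$$
\mathbf 1_{\operatorname{conv}\mathcal F}=\sum_{\mathcal C\subseteq\mathcal F}m_{\mathcal C}\,\mathbf 1_{\operatorname{conv}\mathcal C}.
$$
Here $m_{\mathcal C}=1$ for full chains, because an intersection of distinct chains is never full.

The Euler characteristic is a linear functional on the span of indicators of compact convex sets, and it equals one on the indicator of each nonempty such set (Barvinok 2002, Section I.7). Multiply the last display by the indicator of the half-space $\{\xi:\langle t,\xi\rangle\ge s\}$ and apply this functional. For all $t$ and $s$,
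$$
\mathbf 1\Big\{\max_{S\in\mathcal F}t(S)\ge s\Big\}=\sum_{\mathcal C}m_{\mathcal C}\,\mathbf 1\Big\{\max_{S\in\mathcal C}t(S)\ge s\Big\}.
$$
For almost every $t$ the numbers $t(S)$ are distinct. Comparing the jumps at $s=t(S)$ then yields
$$\mathbf 1_{K_S(\mathcal F)}(t)=\sum_{\mathcal C}m_{\mathcal C}\mathbf 1_{K_S(\mathcal C)}(t).$$
Take $t_i=a_i-z_i$. The reported maximum is determined by $a$, $z$ and $S$, whatever the family, so integrating against $w$ proves the lemma. $\square$

### B.2. Proof of Lemma 2

Let $\bar v_i\in\mathbb R^n$ be $v_i$ without its coordinate $0$. Then $\bar v_i(S_l)=\mathbf 1\{i=0\}-\mathbf 1\{i=l\}$. Fix $j$ and put $t=\sum_{i\ne j}\lambda_i\bar v_i$. We obtain
$$
t(S_j)-t(S_i)=\lambda_i\quad(i\neq j),\qquad\quad\big(-t(S_j),\,t\big)=\sum_{i\ne j}\lambda_iv_i .
$$
The linear map $\lambda\mapsto t$ and its inverse have integer entries, so the map preserves volume. By (1),
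$$
D[\mathcal C_\pi,w]_{S_j}(p)=\int_{[0,\infty)^n}w\Big(p+\sum_{i\ne j}\lambda_iv_i\Big)d\lambda.\tag{3}
$$
Integrating over $\lambda_i\in[0,\infty)$ removes a factor $\nabla_i^\pi$ from $w$ and changes the sign. This proves the first identity.

For the second identity, (3) gives $D[\mathcal C_\pi,w]_{S_m}=\varphi$. In the same way, the coordinate of $D[\mathcal C_{\pi'},w']$ at $S_{m-1}\cup\{\pi(m+1)\}$ is $\varphi$. These account for the two negative terms of the square.

The remaining sets $S_j$, $j\ne m$, belong to all three chains. The vectors of $\pi'$ are
$$v'_m=-v_m,\qquad v'_{m\pm1}=v_{m\pm1}+v_m,\qquad v'_j=v_j\ \text{ otherwise}.$$
The chain $\mathcal C_\pi\cap\mathcal C_{\pi'}$ omits $S_m$, so for it (3) holds with $\lambda_m$ ranging over $\mathbb R$. Integrating out all variables except $\lambda_m$ gives
$$
\begin{aligned}
D[\mathcal C_\pi\cap\mathcal C_{\pi'},w]_{S_j}(p)&=-\int_{-\infty}^{\infty}\nabla_j^\pi\varphi(p+\lambda v_m)\,d\lambda,\\
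D[\mathcal C_\pi,w]_{S_j}(p)&=-\int_0^\infty\nabla_j^\pi\varphi(p+\lambda v_m)\,d\lambda,\\
D[\mathcal C_{\pi'},w']_{S_j}(p)&=-\int_{-\infty}^0\nabla_j^{\pi'}\varphi(p+\lambda v_m)\,d\lambda.
\end{aligned}
$$
The first line minus the other two equals $\int_{-\infty}^0(\nabla_j^{\pi'}-\nabla_j^\pi)\varphi(p+\lambda v_m)\,d\lambda$. This is $\varphi(p)$ for $j=m\pm1$ and zero otherwise. $\square$

### B.3. Proof of Lemma 3

For $n\le1$ the family $2^{[n]}$ is itself the only full chain, and the claim is immediate. Let $n\ge2$.

For a vector $O=\sum_SO_S\delta_S$, call $\sum_SO_S$ its *mass* and $\sum_{S\ni i}O_S$ its *$i$-th mean*. The squares span the vectors whose mass and means are all zero. This is because a set function orthogonal to every square has vanishing second differences, and is therefore affine.

Let $O$ be the left side of the identity. For $\mathcal F=2^{[n]}$, the integral (1) runs along the rays $e_i-e_0$ for $i\in S$ and $-e_i$ for $i\notin S$. Hence
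$$
O_S=(-1)^{|S|}\prod_{i\in S}\partial_i\prod_{i\in[n]\setminus S}(\partial_i-\partial_0)H .
$$
Its mass is $(-\partial_0)^nH$ and its $i$-th mean is $-\partial_i(-\partial_0)^{n-1}H$. Put $\Phi=\partial_1\cdots\partial_nH$ and $\varphi=(-\partial_0)^{n-1}H$. Using the identity order, write $O=O^1+O^2+O^3$ with
$$
O^1=\Phi\sum_S(-1)^{|S|}\delta_S,\qquad O^2=\sum_{j=0}^n(\nabla_j\varphi)\,\delta_{S_j}.
$$
We represent the three parts separately.

*The part $O^2$.* Lemma 2(1) represents it with an operator divisible by $\partial_0$.

*The part $O^3$.* Since $\sum_{j\ge l}v_j=-e_l$, the vector $O^2$ has mass $-\partial_0\varphi$ and $i$-th mean $-\partial_i\varphi$. These agree with the mass and means of $O$. The vector $O^1$ has zero mass and means, because $n\ge2$. So $O^3$ has zero mass and means, identically in $H$.

Each coordinate of $O-O^1$ and of $O^2$ is obtained from $H$ by an operator divisible by $\partial_0$. Treating one monomial at a time, we can write $O^3$ as a combination of squares whose coefficients are such operators applied to $H$. Lemma 2(2) represents each term with operators divisible by $\partial_0$.

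*The part $O^1$.* We have
$$
O^1=\sum_{S\subseteq\{3,\dots,n\}}(-1)^{|S|}\,\Phi\cdot\square(S;1,2).
$$
If $|S|=s$, there are $s!\,(n-2-s)!$ orders that list $S$ first, then $1$, then $2$. Represent the term of $S$ by averaging Lemma 2(2) over these orders.

Across all $S$, each full chain $\mathcal C_\pi$ is used at most once. When it is used, its operator is
$$
\pm\frac1{s!\,(n-2-s)!}\Big(\prod_{j\ne s+1}\nabla^\pi_j\Big)\partial_1\cdots\partial_n .
$$
The prefactor is at most $2^{n-2}/(n-2)!$. Now set $\partial_0=0$. The factors with $j=0$ and $j=n$ become single derivatives, and the other $n-2$ factors are differences of two derivatives. Each $\partial_i$ occurs in at most two factors. The product in parentheses thus expands into $2^{n-2}$ signed monomials of degree $n$, with every exponent at most two. This gives the stated form and the bound $\kappa_n$. $\square$

### B.4. Proof of Lemma 4

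By dilation we may take $r=1$. Constants in this proof do not depend on $L$.

*Step 1: one-dimensional estimates.* Let $\tau=\tanh t$, so that $f=(1-\tau^2)/2$. Put $g(t)=2f(2t)$ and $\chi(t)=\frac14\ln\frac{1+\tau^2}2$. Then $\chi'=\frac12(\tanh2t-\tanh t)$ and $\chi''=g-f$. Direct computation gives
$$
\frac{\chi'}f=\frac\tau{1+\tau^2},\qquad
\frac{\chi''}f=\frac{2(1-\tau^2)}{(1+\tau^2)^2}-1,\qquad
\frac{\chi'''}f=2\tau-\frac{16\tau(1-\tau^2)}{(1+\tau^2)^3}.
$$
The last expression is a difference of two terms of the same sign, and $4|\tau|(1-\tau^2)\le(1+\tau^2)^2$. Therefore
$$
|\chi'|\le f/2,\qquad|\chi''|\le f,\qquad|\chi'''|\le4f.\tag{4}
$$
Also, $\chi$ is a smooth function of $\tau\in[-1,1]$ that vanishes at $\pm1$, and $d/dt=(1-\tau^2)\,d/d\tau$. So $\chi$ and each of its derivatives is bounded by a constant times $f$.

*Step 2: expansion over subsets.* Fix a smooth $\omega:\mathbb R^{n+1}\to[0,1]$ that equals one on $[-1,1]^{n+1}$ and is supported in $[-2,2]^{n+1}$. Put $G(a)=\omega(a/L)\prod_{i=1}^ng(a_i)$. Then
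$$F_{1/2}\le2G,\qquad 0\le G\le2^nF.$$
For $J\subseteq[n]$, define
$$
H_J(a)=\omega(a/L)\prod_{i\in J}\chi(a_i)\prod_{i\in[n]\setminus J}f(a_i),\qquad Q_J=\prod_{i\in J}\partial_i(\partial_i-\partial_0).
$$
We will only differentiate $H_J$ in the coordinates $J\cup\{0\}$. Any term in which a derivative falls on $\omega(a/L)$ is bounded by $CF/L$. This covers every term that involves $\partial_0$. Expanding $g=f+\chi''$ therefore gives
$$
G=\sum_{J\subseteq[n]}Q_JH_J+G_0,\qquad|G_0|\le CF/L .
$$

*Step 3: redistribution.* For a chain $\mathcal C$ on $J$, let
$$\mathcal C^+=\{S\cup S':S\in\mathcal C,\ S'\subseteq[n]\setminus J\}.$$
This family is closed under unions and intersections.

Fix the coordinates $a_i$, $i\in[n]\setminus J$. A buyer with family $\mathcal C^+$ or $2^{[n]}$ takes such a good exactly when $a_i>z_i$, and this adds $\max\{0,a_i-z_i\}$ to her maximum. The effect on the report is the same for all these families. We may thus apply Lemma 3 on the goods $J$ and integrate over the fixed coordinates:
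$$
D[2^{[n]},Q_JH_J]=\sum_{\mathcal C\text{ on }J}D[\mathcal C^+,M_{\mathcal C}H_J].
$$
A full chain $\mathcal C_\pi$ lies in $\mathcal C^+$ exactly when $\mathcal C$ is the full chain of the order that $\pi$ induces on $J$. Denote the operator of that chain by $M_{\pi,J}$.

Write $\simeq$ for equality up to a sum $\sum_{\mathcal C\text{ short}}D[\mathcal C,w_{\mathcal C}]$ with $|w_{\mathcal C}|\le CF$. Applying Lemma 1 to $2^{[n]}$ and to each $\mathcal C^+$ yields
$$
A_n[G]\simeq D[2^{[n]},G]\simeq\sum_\pi D[\mathcal C_\pi,W_\pi],\qquad W_\pi=G_0+\sum_{J\subseteq[n]}M_{\pi,J}H_J.\tag{5}
$$

*Step 4: the load on one chain.* Let $|J|=j$. In a monomial described in Lemma 3, the exponents $1$ and $3$ occur equally often. By (4),
$$\prod_{i\in J}|\chi^{(\alpha_i)}(a_i)|\le2^{j/2}\prod_{i\in J}f(a_i).$$
Hence $|M_{\pi,J}H_J|\le(2^{j/2}\kappa_j+C/L)F$. For $j\ge2$,
$$
2^{j/2}\kappa_j=\frac{j(j-1)}{16}\cdot\frac{(4\sqrt2)^j}{j!}\le\frac{8^j}{j!},
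$$
because $j/4\le2^{j/4}$. The bound $2^{j/2}\kappa_j\le 8^j/j!$ also holds for $j\le1$. Finally,
$$
\sum_{j=0}^n\binom nj\frac{8^j}{j!}\le\sum_{j\ge0}\frac{(8n)^j}{(j!)^2}\le\Big(\sum_{j\ge0}\frac{(8n)^{j/2}}{j!}\Big)^2=e^{2\sqrt{8n}}.
$$
For a sufficiently large constant $L$, we conclude that $|W_\pi|\le2e^{2\sqrt{8n}}F$ for every $\pi$. Combining this with (5) and $F_{1/2}\le2G$ proves the lemma. $\square$

### B.5. Proof of Lemma 5

We use induction on $n$. For $n=0$ there are no short chains, and only the second part below is needed.

*Short chains.* Let $\mathcal C=\{S_0\subset\dots\subset S_m\}$ with $m<n$, where $S_0$ may be nonempty. We treat the blocks $I_j=S_j\setminus S_{j-1}$ as $m$ composite goods. Define
$$
\Gamma a=\big(a_0+a(S_0),\,a(I_1),\dots,a(I_m)\big),\qquad\widehat S=S_0\cup\bigcup_{j\in S}I_j\quad(S\subseteq[m]).
$$
For a response $P$ on $m$ goods, let $\widehat P(z)$ be the image of $P(z(I_1),\dots,z(I_m))$ under $(S,y)\mapsto(\widehat S,\,y-z(S_0))$. Let $\Gamma_*w$ denote the density of the image of $w(a)\,da$ under $\Gamma$. For every chain $\mathcal C'$ on $[m]$, the definitions give
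$$
\widehat{D[\mathcal C',\Gamma_*w]}=D[\widehat{\mathcal C'},w],\qquad\text{where }\widehat{\mathcal C'}=\{\widehat S:S\in\mathcal C'\}.\tag{6}
$$
Since $\Gamma$ is onto, every nonnegative integrable function on $\mathbb R^{m+1}$ equals $\Gamma_*w$ for some integrable $w\ge0$. So the map $P\mapsto\widehat P$ preserves $\preceq$.

The coordinates of $\Gamma a$ are sums over disjoint nonempty groups of coordinates of $a$. A sum of independent uniform variables on $[-1,1]$ has a bounded density, which is bounded away from zero on $[-1,1]$. Therefore, on $\mathbb R^{m+1}$,
$$\Gamma_*U_r\le CU_{(n+1)r},\qquad U_1\le C\,\Gamma_*U_1.$$
If $(n+1)r\le1$, then (6) and the induction hypothesis give
$$
D[\mathcal C,U_r]\preceq C\,\widehat{E_m[U_{(n+1)r}]}\preceq C'r^{-\beta}\,\widehat{E_m[U_1]}\preceq C''r^{-\beta}E_n[U_1].\tag{7}
$$
For $1/(n+1)<r\le1$, the same conclusion follows from $U_r\le CU_1$.

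*Full chains.* Fix $L$ as in Lemma 4 and put $r_0=1/(2L)$. The functions $F_r$ and $U_{2Lr}$ are within constant factors of each other. Let $\Lambda=4e^{2\sqrt{8n}}$. Since $2\sqrt8<9\ln2$, we have $\Lambda<2^\beta$. By Lemma 4 and (7), for $r\le r_0$,
$$
A_n[F_{r/2}]\preceq\Lambda A_n[F_r]+C_3r^{-\beta}E_n[U_1].\tag{8}
$$
Choose $K\ge C_3/(2^\beta-\Lambda)$ so large that
$$A_n[F_r]\preceq Kr^{-\beta}E_n[U_1]\tag{9}$$
holds for $r\in(r_0/2,r_0]$. This is possible by pointwise comparison of densities. Because $\Lambda K+C_3\le2^\beta K$, relation (8) carries (9) from $r$ to $r/2$. So (9) holds for all $r\le r_0$. Together with (7), this completes the induction. $\square$

### B.6. Proof of Proposition 2

Let $w=(-1)^d\prod_{j=0}^d\nabla_j\varphi_c$. It involves $d+1$ derivatives, so
$$|w(a)|\le C\eta h^\beta\,U_h(a-(1,c)).$$
The cube of radius one around $(1,c)$ lies in $[-4,4]^{d+1}$. Lemma 5, translated to this center, gives
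$$
-D[\mathcal C_{\mathrm{id}},w]\preceq C'\eta\,P^0 .
$$
For $\eta\le1/C'$, the response $P^0+D[\mathcal C_{\mathrm{id}},w]$ is therefore realizable. By Lemma 2(1) it equals $P^c$. Its total mass is one, because $\int w=0$.

It remains to bound the divergence. The singleton chain $\{S\}$ contributes to $P^0_S(y,z)$ a fixed positive multiple of the density of $a_0+a(S)$ at the point $y+z(S)$. On the support of $\varphi_c$, we have $|y+z(S)|\le3.5(|S|+1)$. Since $a_0+a(S)$ is a sum of $|S|+1$ independent uniform variables on $[-4,4]$, the density $P^0_S$ is at least a positive constant there.

We also have $|P^c_S-P^0_S|\le C\eta h^{\beta-1}$. After decreasing $\eta$, the density $P^c_S$ is at least a positive constant on that support too. The two densities differ only for $|y-1|<h$, so
$$
\mathrm{KL}(P^0(z)\,\|\,P^c(z))\le\sum_S\int\frac{(P^0_S-P^c_S)^2}{P^c_S}\,dy\le Ch^{2\beta-1}.\qquad\square
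$$

## C. Proofs of results in Section 4

### C.1. Proof of Lemma 6

At $z=0$ the reported maximum is $\max_{S\in\mathcal C}\{a_0+a(S)\}$. Under $\mu^0$ it is at most $4(d+1)$. Since $P^c(0)=P^0(0)$, the same holds almost surely under $\mu^c$. Hence $0\le u-u_0\le1/(2k)$. For distinct $i,i'\notin B$,
$$
u(B\cup\{i\})+u(B\cup\{i'\})-u(B)-u(B\cup\{i,i'\})\ge\frac1k-\frac2{2k}=0,
$$
so $u$ is submodular. Its marginal values are within $1/(2k)$ of $[2,3]$. Also $u(\emptyset)=0$, because each $\langle S\rangle$ is nonempty.

For the second property, note that $u_0(\langle S\rangle)=u_0(\langle\emptyset\rangle)$. With $z=z(x)$, we also have $x(\langle S\rangle)=x(\langle\emptyset\rangle)+\rho z(S)$. These give (2).

The two terms in (2) differ almost surely, since $y$ has a density. If the second is larger, the buyer purchases $\langle S\rangle$. If the first is larger, $u$ and $u_0$ have the same optimal bundles, and she purchases $B_{u_0}(x)$. In both cases the value of her purchase is its price plus $V_u(x)$. $\square$

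### C.2. Proof of Lemma 7

We multiply all values and prices by $20$, so that the valuation is $\theta u$. This affects only constants. Let $c$ range over the points of $[2,3]^d$ with coordinates in $2+6h\mathbb Z$. There are at least $(6h)^{-d}$ of them, and the sets
$$
\mathcal X_c=\{x:\ z(x)-c\in(-h,5h)^d\}
$$
are pairwise disjoint.

*The first two properties.* A buyer $\theta u$ at prices $x$ buys the same bundle as $u$ at prices $x/\theta$. By Lemma 6, her feedback is a function of $x$, $\theta$ and the report at $z(x)/\theta$.

Given $\theta$, the law of that report can differ between the two instances only if $\theta\in[1,1+h]$ and $\|z(x)/\theta-c\|_\infty<h$. In that case
$$c_i-h<z_i(x)<(1+h)(c_i+h)<c_i+5h,$$
so $x\in\mathcal X_c$. This proves the first property. The event $\theta\in[1,1+h]$ has probability at most $h$. The second property therefore follows from Proposition 2, the chain rule and data processing.

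*Revenue under $\nu^0$.* For fixed $u$ and $x$, the function $s\mapsto V_u(x/s)$ is a maximum of finitely many affine functions of $1/s$. Except at finitely many points, its derivative is $x(B_u(x/s))/s^2$. Thus
$$
\int_{s_1}^{s_2}\frac{x(B_u(x/s))}{3s^2}\,ds=\frac{V_u(x/s_2)-V_u(x/s_1)}3.\tag{10}
$$
Given $\theta_2$, the event $\theta=\theta_2$ has probability $1/(3\theta_2)$. The expected payment given $u$ and $\theta_2$ is therefore
$$
\frac{V_u(x/\theta_2)-V_u(3x)}3+\frac{x(B_u(x/\theta_2))}{3\theta_2}=\frac{u(B_u(x/\theta_2))-V_u(3x)}3\le\frac{u([k])}3 .
$$
Equality holds for $x\in[2,4)^k$. Indeed, marginal values lie in $[1,4]$, so $u$ buys everything at $x/\theta_2$ and nothing at $3x$. Hence $R_{\nu^0}$ attains its maximum $R^*$ at every point of $[2,4)^k$.

*Revenue under $\nu^c$.* Let $\Delta(x)=\mathbb E_{\mu^c}V_u(x)-\mathbb E_{\mu^0}V_u(x)$. By (10),
$$
R_{\nu^c}(x)-R_{\nu^0}(x)=\tfrac13\big[\Delta(x/(1+h))-\Delta(x)\big].\tag{11}
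$$
Put $b=3-(d+\frac12)/k$. Define $\bar x_i=b+\rho c_i$ for $i\le d$, and $\bar x_i=b$ for $i>d$. Then $z(\bar x)=c$.

The number $b$ lies between the $d$-th and the $(d+1)$-st marginal values of $u_0$, so $\langle\emptyset\rangle$ is optimal for $u_0$ at $\bar x$. By (2), $V_u(\bar x)=V_{u_0}(\bar x)+\rho\max\{0,y\}$. The densities of $y$ under $\mu^c$ and $\mu^0$ differ by $\sum_j\nabla_j\varphi_c=-\partial_0\varphi_c$, which vanishes for $y\le0$. Integration by parts gives
$$
\Delta(\bar x)=\rho\int\varphi_c(y,c)\,dy=\rho\eta h^{\beta+1}\int\zeta(s,0)\,ds ,
$$
and the last integral is positive.

Now let $x^*=(1+h)\bar x$, which lies in $[2,4)^k$. We have $\|z(x^*)-c\|_\infty\ge2h$, so $\Delta(x^*)=0$. By (11), $R_{\nu^c}(x^*)=R^*+\Delta(\bar x)/3$. For $x\notin\mathcal X_c$, the first property gives $R_{\nu^c}(x)=R_{\nu^0}(x)\le R^*$. This proves the third property. $\square$

### C.3. Proof of Theorem 1

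Fix a policy, and let $T_c$ be the number of periods with $x_t\in\mathcal X_c$. The sets $\mathcal X_c$ are disjoint, so some center satisfies $\mathbb E_{\nu^0}T_c\le T/N$.

By Lemma 7 and the chain rule, the KL divergence between the laws of the whole history under $\nu^0$ and $\nu^c$ is at most
$$
C_1h^{2\beta}\,T/N\le6^dC_1\,h^{d+2\beta}\,T .
$$
Take $h=h_0T^{-1/(d+2\beta)}$, where the constant $h_0\le1/24$ makes this bound at most $1/8$. Then $N\ge4$, and Pinsker's inequality gives
$$
\mathbb E_{\nu^c}T_c\le T/N+T\sqrt{1/16}\le T/2 .
$$
By the third property of Lemma 7, the regret under $\nu^c$ is at least $C_2h^{\beta+1}T/2$. This is the first inequality. The second follows from
$$
\frac{\beta+1}{d+2\beta}=\frac{9\sqrt d+3}{d+18\sqrt d+4}\le\frac9{\sqrt d+1}\le\frac{9\sqrt2}{\sqrt k}\le\frac{13}{\sqrt k}.\qquad\square
$$

### C.4. Proof of Theorem 2

Choose $h$ with $C_2h^{\beta+1}=2\varepsilon$. For small $\varepsilon$ we have $h\le1/24$, and hence $N\ge4$.

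Suppose that $q+1\le N/2$. Run the algorithm on $\nu^0$, and consider its queries together with its output. For some center $c$, the probability that any of these points lies in $\mathcal X_c$ is at most $1/2$. On the complementary event, the run on $\nu^c$ with the same internal randomness is identical, by the first property of Lemma 7. Its output is then at least $2\varepsilon$ from optimal, by the third property. The success probability on $\nu^c$ is thus at most $1/2$, a contradiction.

It follows that $q>N/2-1\ge N/4\ge(6h)^{-d}/4$, which is the first inequality. The second follows from $d/(\beta+1)\ge\sqrt d/12$ and $d\ge k/3$. $\square$
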